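# A SHORT PROOF OF PEÑA'S TEST FOR NONSINGULAR $M$-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña's test decides whether an $n\times n$ $Z$-matrix is a nonsingular $M$-matrix by Gaussian elimination with symmetric pivoting on the largest row sum. The test and all its stopping criteria are derived here directly from the definition of an $M$-matrix, by looking at the extreme components of two vectors. The same elementary lemma shows that, for $n\ge2$, the growth factor is at most $n-1$ if the diagonal entries are nonnegative, and at most $n$ in general. Both bounds are attained, so the published bound $n-1$ needs a restriction.

## 1. INTRODUCTION AND BASIC NOTATIONS

A real square matrix $M$ is a $Z$-matrix if none of its off-diagonal entries is positive. Equivalently, $M=sI-B$ with $s>0$ and $B\ge0$, where inequalities between matrices or vectors are understood entrywise. Let $\rho(B)$ be the spectral radius of $B$. If there is such a representation with $s\ge\rho(B)$, then $M$ is an *$M$-matrix*, and if there is one with $s>\rho(B)$, then $M$ is a *nonsingular $M$-matrix* (see Chapter 6 of [3]). We write $e=(1,\dots,1)^T$, so that $Me$ is the vector of row sums of $M$.

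Peña [9] showed that nonsingular $M$-matrices can be recognized by the signs of the row sums arising in Gaussian elimination, and he bounded the growth factor of the resulting test (Theorems 2.1 and 3.1 of [9]). The closest earlier work is that of Ahac and Olesky [1], who used the column version of the pivoting strategy to factor $M$-matrices with bounded growth. A faster test, restricted to weakly diagonally dominant matrices, was later given by Azimzadeh [2].

The proof of the characterization in [9] rests on five outside ingredients:

- the existence of a strictly diagonally dominant row in a nonsingular $M$-matrix [1];
- the inheritance of the $M$-matrix property by Schur complements [4];
- the characterization by leading principal minors [3];
- the criteria of strict and of irreducible diagonal dominance [8];
- a perturbation lemma for possibly singular $M$-matrices [3].

The growth factor is then estimated separately for the right-hand side, the pivot rows and the remaining rows, the last by an iterated inequality.

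In Section 2 we prove the characterization without any of these ingredients. We use only the Neumann series and the existence of eigenvectors. Instead of showing that each reduced matrix inherits a property from the preceding one, we attach a vector to the original matrix and apply the reduced matrix to it. If $s>\rho(B)$, the vector is $M^{-1}e$, and its smallest component among the remaining rows locates a positive row sum. If $s\le\rho(B)$, the vector is the modulus of a dominant eigenvector of $B$, and its largest component locates a row whose sum never becomes positive.

In Section 3 the growth bound is read off from one chain of inequalities. The bound $n-1$ is stated in [9] for all $Z$-matrices, but it can fail when there are negative diagonal entries (Example 3.2). For $n\ge2$ we prove it for every matrix for which it is true, which includes every nonzero $Z$-matrix with nonnegative diagonal.

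The individual devices are classical. The argument at a largest component is the one behind Gershgorin's theorem and Taussky's irreducible version of it [10]. Positive vectors $x$ with $Mx>0$ are a standard tool [5], and such vectors have been carried through Gaussian elimination before (cf. [6]). The monotonicity of the row sums and of the diagonal entries is already used in [9]. Related estimates are due to Wilkinson [11] and to Liu and Zhang [7] for diagonally dominant matrices. Our contribution is the way these devices are combined, which reduces both theorems to Lemma 2.1 and identity (2.3). As in [9], arithmetic is exact.

## 2. CHARACTERIZATION AND TEST

Let $M=(m_{ij})_{1\le i,j\le n}$ be a $Z$-matrix and $b:=Me$. Starting from $M^{(1)}=M$ and $b^{(1)}=b$, we form matrices $M^{(k)}=(m^{(k)}_{ij})$ and vectors $b^{(k)}=(b^{(k)}_i)$ as follows. Let $i_k$ be the first index in $\{k,\dots,n\}$ with
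$$b^{(k)}_{i_k}=\max_{k\le j\le n}b^{(k)}_j .$$
If $b^{(k)}_{i_k}\le0$ or $k=n$, the process ends. Otherwise we interchange rows $k$ and $i_k$ and columns $k$ and $i_k$ of $M^{(k)}$, together with components $k$ and $i_k$ of $b^{(k)}$. One step of Gaussian elimination in column $k$, applied also to the right-hand side, then gives $M^{(k+1)}$ and $b^{(k+1)}$.

We say that *stage $k$ is reached* if $b^{(r)}_{i_r}>0$ for all $r<k$. In that case $m^{(k)}_{ij}=0$ for $j<k\le i$. Moreover, since a pivot row is not used again,
$$b^{(k)}_r=b^{(r)}_{i_r}>0\qquad(r<k).\tag{2.1}$$
We denote the vector $(b^{(k)}_k,\dots,b^{(k)}_n)^T$ by $b^{(k)}[k,\dots,n]$.

To keep the indices aligned, we agree that each interchange is also applied to $M$ and $b$. This preserves the relation $b=Me$, the matrix classes defined above, and the largest moduli of the entries of $M$ and $b$.

**Lemma 2.1.** *Let $M$ be a $Z$-matrix and suppose that stage $k$ is reached. Then $M^{(k)}$ is a well-defined $Z$-matrix, $b^{(k)}=M^{(k)}e$, and $M^{(k)}=LM$ for some matrix $L\ge I$. Furthermore,*
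$$b_i\le b^{(k)}_i\le m^{(k)}_{ii}\le m_{ii}\qquad(1\le i\le n).\tag{2.2}$$

*Proof.* The middle inequality of (2.2) holds for the row sums of any $Z$-matrix, so the case $k=1$ is clear. Suppose that the assertions hold at stage $k<n$ and that $b^{(k)}_{i_k}>0$. The interchange preserves them, so we may take $i_k=k$.

The pivot satisfies $m^{(k)}_{kk}\ge b^{(k)}_k>0$. Hence the elimination step adds to each row $i>k$ a nonnegative multiple of row $k$, with multiplier $-m^{(k)}_{ik}/m^{(k)}_{kk}$. Thus it multiplies $M^{(k)}$ and $b^{(k)}$ on the left by a matrix $E\ge I$, and $EL\ge I$. Row $k$ has a positive sum and is nonpositive outside column $k$. Therefore no row sum decreases and no entry outside column $k$ increases, while the entries below the pivot become zero. This proves the assertions at stage $k+1$. $\square$

The next result is Theorem 2.1 of [9], with $k=n$ also allowed in part (ii).

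**Theorem 2.2.** *Let $M$ be an $n\times n$ $Z$-matrix.*

(i) *$M$ is a nonsingular $M$-matrix if and only if $b^{(k)}_{i_k}>0$ for $k=1,\dots,n$.*

(ii) *Suppose that stage $k$ is reached. Then $M$ is an $M$-matrix in each of the following cases:*

- (a) *$M^{(k)}$ is upper triangular with nonnegative diagonal;*
- (b) *$b^{(k)}[k,\dots,n]\ge0$.*

*It is a nonsingular $M$-matrix in each of the following cases:*

- (c) *$M^{(k)}$ is upper triangular with positive diagonal;*
- (d) *$b^{(k)}[k,\dots,n]>0$;*
- (e) *$b^{(k)}[k,\dots,n]\ge0$, $b^{(k)}_{i_k}>0$, and $m^{(k)}_{ij}\ne0$ whenever $i,j\ge k$ and $|i-j|=1$.*

*Proof.* Suppose that stage $k$ is reached. Since $M^{(k)}$ is a $Z$-matrix with row sums $b^{(k)}_i$, every $x\in\mathbf R^n$ satisfies
$$(M^{(k)}x)_i=b^{(k)}_ix_i+\sum_{j\ne i}|m^{(k)}_{ij}|\,(x_i-x_j).\tag{2.3}$$

(i) Let $M=sI-B$ with $B\ge0$ and $s>\rho(B)$. The vector $x:=\sum_{p\ge0}s^{-p-1}B^pe$ is positive and $Mx=e$, so $M^{(k)}x=Le\ge e$. Choose $i\ge k$ with $x_i=\min_{j\ge k}x_j$. As $m^{(k)}_{ij}=0$ for $j<k$, no term of the sum in (2.3) is positive. Hence $b^{(k)}_ix_i\ge1$, and so $b^{(k)}_{i_k}>0$. By induction, this holds for $k=1,\dots,n$. The converse is case (d) with $k=n$, proved below.

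(ii) Write $M=sI-B$ with $s>0$ and $B\ge0$, and put $\tau:=s-\rho(B)$. If $\tau>0$, all the conclusions hold. So assume $\tau\le0$. We show that (a) and (b) force $\tau=0$, and that (c), (d) and (e) are impossible.

Take a complex vector $z$ with $Bz=\lambda z$, $|\lambda|=\rho(B)$ and $\|z\|_\infty=1$, and put $x_j:=|z_j|$. The triangle inequality gives $Bx\ge\rho(B)x$, that is, $Mx\le\tau x\le0$. Since $L\ge I$,
$$M^{(k)}x=LMx\le Mx\le\tau x.\tag{2.4}$$

If $M^{(k)}$ is upper triangular, let $i$ be the last index with $x_i>0$. Row $i$ of (2.4) reads $m^{(k)}_{ii}x_i\le\tau x_i$, so $m^{(k)}_{ii}\le\tau\le0$. This settles (a) and (c).

For the other cases, let $i$ be any index with $x_i=1$. By (2.3) and (2.4),
$$b^{(k)}_i+\sum_{j\ne i}|m^{(k)}_{ij}|\,(1-x_j)\le\tau\le0.\tag{2.5}$$
The sum is nonnegative, so $b^{(k)}_i\le\tau\le0$, and then $i\ge k$ by (2.1). This settles (b) and (d).

In case (e), all terms on the left of (2.5) are nonnegative, so they all vanish. Thus $b^{(k)}_i=0$, and $x_j=1$ for each $j=i\pm1$ in $\{k,\dots,n\}$. Repeating the argument at these indices gives $b^{(k)}_j=0$ for all $j\ge k$, contrary to $b^{(k)}_{i_k}>0$. $\square$

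Theorem 2.2 justifies the following test, which is Algorithm 2.2 of [9].

**Algorithm 2.3.** *The input is a $Z$-matrix $M$. It is accepted if it is a nonsingular $M$-matrix and rejected otherwise.*

(I) *If $M$ is triangular, accept it if its diagonal is positive and reject it otherwise.*

(II) *If $M$ is not triangular, compute $b^{(1)},b^{(2)},M^{(2)},b^{(3)},M^{(3)},\dots$ until one of the following occurs. If $b^{(k)}[k,\dots,n]\le0$, reject $M$. If (c), (d) or (e) holds, accept $M$.*

Step (I) is correct because $\rho(B)=s-\min_i m_{ii}$ for a triangular $M=sI-B$ with $B\ge0$. Step (II) ends at $k=n$ at the latest, since $b^{(n)}_n$ is either positive or nonpositive. The algorithm is unchanged, and so is its computational cost.

The proof of Theorem 2.2 applies to every representation $M=sI-B$ with $s>0$ and $B\ge0$. Taking $s=1$, we recover the application given in [9]: a nonnegative matrix $B$ has $\rho(B)<1$ exactly when $I-B$ is accepted.

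## 3. GROWTH FACTOR

For $M\ne0$, let $\mu:=\max_{i,j}|m_{ij}|$. Following [9], the *growth factor* $g$ of Algorithm 2.3 is the largest modulus of an entry of $M$, or of a computed $M^{(k)}$ or $b^{(k)}$, divided by $\mu$.

**Theorem 3.1.** *Let $M$ be a nonzero $n\times n$ $Z$-matrix with $n\ge2$, and let $b=Me$. Then*
$$g\le\max\{\,n-1,\ \|b\|_\infty/\mu\,\}.\tag{3.1}$$
*In particular, $g\le n-1$ if the diagonal of $M$ is nonnegative, and $g\le n$ in all cases. Both of these bounds are attained for every $n\ge2$.*

*Proof.* Suppose that stage $k$ is reached. By (2.2), both $b^{(k)}_i$ and $m^{(k)}_{ii}$ lie in the interval $[b_i,m_{ii}]$, so their moduli are at most $\max\{\|b\|_\infty,\mu\}$. The length of the same interval bounds the off-diagonal entries:
$$\sum_{j\ne i}|m^{(k)}_{ij}|=m^{(k)}_{ii}-b^{(k)}_i\le m_{ii}-b_i=\sum_{j\ne i}|m_{ij}|\le(n-1)\mu .$$
This proves (3.1). We always have $|b_i|\le n\mu$, and if $m_{ii}\ge0$, then $-(n-1)\mu\le b_i\le\mu$. The cases of equality are given in Example 3.2. $\square$

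**Example 3.2.** Let $n\ge2$ and let $J$ be the $n\times n$ matrix of ones. The $Z$-matrices $I-J$ and $-J$ are not triangular, and both have $\mu=1$. Their vectors of row sums are $-(n-1)e$ and $-ne$, so both are rejected as soon as $b^{(1)}$ is computed. Hence $g=n-1$ for $I-J$, whose diagonal is zero, and $g=n$ for $-J$.

The matrix $-J$ shows that Theorem 3.1 of [9] is not true for all $Z$-matrices as literally stated. Its proof begins with the inequality $\|b\|_\infty\le(n-1)\mu$, which may fail when a diagonal entry is negative.

Nothing that is true in that statement is lost here. If $M$ is triangular, then $g=1$. Otherwise $b$ is computed, so $g\ge\|b\|_\infty/\mu$, and (3.1) shows that $g\le n-1$ holds *if and only if* $\|b\|_\infty\le(n-1)\mu$.

The exception is also easy to remove. For a nonsingular $M$-matrix, Theorem 2.2 (i), (2.1) and (2.2) give $m_{ii}\ge b^{(n)}_i>0$ for all $i$. So a matrix with a negative diagonal entry can be rejected before any arithmetic is done. With this preliminary check, $g\le n-1$ for every nonzero $Z$-matrix of order $n\ge2$, with equality for $I-J$.

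## REFERENCES

[1] A. A. Ahac and D. D. Olesky, *A stable method for the LU factorization of M-matrices*, SIAM J. Algebraic Discrete Methods **7** (1986), 368–378.

[2] P. Azimzadeh, *A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix*, Math. Comp. **88** (2019), 783–800; arXiv:1701.06951.

[3] A. Berman and R. J. Plemmons, *Nonnegative matrices in the mathematical sciences*, SIAM, Philadelphia, 1994.

[4] K. Fan, *Note on M-matrices*, Quart. J. Math. Oxford Ser. (2) **11** (1960), 43–49.

[5] M. Fiedler and V. Pták, *On matrices with non-positive off-diagonal elements and positive principal minors*, Czechoslovak Math. J. **12** (1962), 382–400.

[6] R. E. Funderlic, M. Neumann and R. J. Plemmons, *LU decompositions of generalized diagonally dominant matrices*, Numer. Math. **40** (1982), 57–69.

[7] J. Liu and F. Zhang, *Disc separation of the Schur complement of diagonally dominant matrices and determinantal bounds*, SIAM J. Matrix Anal. Appl. **27** (2005), 665–674.

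[8] J. M. Ortega, *Numerical analysis. A second course*, SIAM, Philadelphia, 1990.

[9] J. M. Peña, *A stable test to check if a matrix is a nonsingular M-matrix*, Math. Comp. **73** (2004), 1385–1392.

[10] O. Taussky, *A recurring theorem on determinants*, Amer. Math. Monthly **56** (1949), 672–676.

[11] J. H. Wilkinson, *Error analysis of direct methods of matrix inversion*, J. Assoc. Comput. Mach. **8** (1961), 281–330.
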